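# Truncated Derivative Series in Fractional Optimal Control: Loss of the Dynamic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar optimal control problems whose dynamics contain a first derivative and a Caputo derivative, with continuous costs that are bounded below. The Caputo derivative is replaced by its classical series in integer order derivatives, truncated at order $K$. Let the trajectories be polynomials of degree at most $n>K$, with $K/n\to\theta$, and let the terminal time $T$ be free. If the dynamics can be solved for the control, then, under coercivity, continuity and growth assumptions, the optimal values converge to that of a problem in which the dynamics hold only on $[0,\theta^2T]$. If all $C^K$ trajectories are admitted, the constraint disappears altogether for any $C^1$ system that is nondegenerate at the initial point. For one linear-quadratic problem this happens at the exact rate $(\log K)/K$. The limit can be wrong even when the true optimal trajectory is constant.

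## 1. Introduction

A fractional derivative depends on the whole past of a function. For $\alpha\in(0,1)$ and $x\in C^1[0,T]$, the left Caputo derivative $D^\alpha={}^C_0D^\alpha_t$ is

$$
D^\alpha x(t)=\frac1{\Gamma(1-\alpha)}\int_0^t\frac{\dot x(s)\,ds}{(t-s)^{\alpha}}
=\frac1{\Gamma(1-\alpha)}\left[\frac{x(t)-x(0)}{t^\alpha}+\alpha\int_0^t\frac{x(t)-x(s)}{(t-s)^{1+\alpha}}\,ds\right].\tag{1}
$$

Two expansions are used to turn fractional problems into classical ones. The older is the series in integer order derivatives [12, §15]. For the Caputo derivative its partial sums are

$$
S_Kx(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\left[x(t)-x(0)+\sum_{k=1}^K\frac{\alpha}{\alpha-k}\,\frac{(-t)^k}{k!}\,x^{(k)}(t)\right].\tag{2}
$$

They are exact on the space $\mathcal P_K$ of polynomials of degree at most $K$. The other expansion, due to Atanacković and Stanković [4], uses only $x$, $\dot x$ and moments of $x$.

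Pooseh, Almeida and Torres [10] describe both in their study of optimal control with free terminal time. They choose the second, because (2) requires many derivatives and so restricts the admissible class. We ask what happens if one accepts this restriction and optimizes with (2). To which problem do the truncated problems converge?

In [2], the Euler–Lagrange expressions produced by the series are shown to converge weakly, against analytic test functions, along a fixed smooth function with suitable end conditions. Conservation laws are treated similarly in [3]. In [9], a variational example is computed whose approximations do not converge, and the failure is attributed to the exact solution not being analytic. To our knowledge, the limit of the optimal values has not been identified.

We show that analyticity of the solution does not prevent failure. The truncation error acts as an additional control, which the optimizer obtains by exponentially small changes of the state. With polynomial trajectories of degree $n>K$, and $K/n\to\theta$, this control is available precisely after time $\theta^2T$. The number $\theta^2$ comes from the theory of incomplete polynomials. Write $\|\cdot\|$ for the maximum norm, and put

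$$
\mathcal V_{K,n}=\operatorname{span}\{t^{m-\alpha}:K<m\le n\}.
$$

**Theorem 1.1** (cf. Lorentz [7], Saff and Varga [11], von Golitschek [6]). *Let $n=n(K)>K$ and $K/n\to\theta\in(0,1]$.*

1. *If $0<\rho<\theta^2$, there is $c>0$ such that, for large $K$, every $q\in\operatorname{span}\{t^K,\dots,t^n\}$ satisfies $\max_{[0,\rho]}|q|\le e^{-cK}\max_{[0,1]}|q|$.*
2. *Every $\psi\in C[0,1]$ vanishing on $[0,\theta^2]$ is a uniform limit of functions $\psi_K\in\mathcal V_{K,n}$.*

Section 2 inverts the truncation error (Theorem 2.1). Section 3 identifies the limit problem for polynomial trajectories, when the dynamics can be solved for the control and the cost satisfies growth conditions (Theorem 3.1). Section 4 treats general nonlinear systems, nondegenerate at the initial point, with no bound on the degree (Theorem 4.1). Section 5 gives examples, including a sharp rate.

## 2. The truncation error as a control

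In this section $T=1$. We use Markov's inequality $\|\dot q\|\le2n^2\|q\|$ and the inequality $\|q\|\le(n+1)^2\|q\|_{L^1}$, both for $q\in\mathcal P_n$. The first is in [5], and the second follows by expanding $q$ in Legendre polynomials. Throughout the paper, positive constants $c,C$ are independent of $K$.

### 2.1. Incomplete polynomials

Since the exponents in $\mathcal V_{K,n}$ are not integers, we include a proof of Theorem 1.1. For the $L^2$ version of part 2 with integer exponents, see [1, Example 1.11].

*Proof of Theorem 1.1.* Fix $\rho<a<\theta^2$. The function $\omega(z)=\sqrt{(a-z)/(1-z)}$ maps the sphere slit along $[a,1]$ onto the right half-plane, with $\omega(\infty)=1$ and $\omega(0)=\sqrt a$. Hence

$$
q(z)\Big(\frac{1-\omega}{1+\omega}\Big)^n\Big(\frac{\sqrt a+\omega}{\sqrt a-\omega}\Big)^K
$$

is holomorphic on the slit sphere, and is bounded by $\|q\|$ by the maximum principle. For $0<t\le\rho$ we have $\omega(\rho)\le\omega(t)<\sqrt a$. Convexity of $\operatorname{artanh}$ gives

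$$
|q(t)|\le\|q\|\,e^{2n\operatorname{artanh}\omega-2K\operatorname{artanh}(\omega/\sqrt a)}\le\|q\|\,e^{-2(K/\sqrt a-n)\operatorname{artanh}\omega(\rho)}.
$$

This proves part 1.

In part 2 we may assume $\psi\in C^1$. Let $g_K$ be the component of $\dot\psi$ orthogonal in $L^2(0,1)$ to the powers $t^{\lambda_m}$, where $\lambda_m=m-1-\alpha$ and $K<m\le n$. By the Müntz distance formula [5, §4.2], for $s=0,1,2,\dots$,

$$
\Big|\int_0^1g_Kt^s\,dt\Big|\le\|\dot\psi\|_{L^2}\prod_{m=K+1}^n\frac{|\lambda_m-s|}{\lambda_m+s+1}\longrightarrow\|\dot\psi\|_{L^2}\,\theta^{2s+1}.
$$

If $g$ is a weak cluster point of $(g_K)$, then $\int_0^1g(t)(z-t)^{-1}dt$ therefore extends holomorphically to $|z|>\theta^2$. By Stieltjes inversion, $g=0$ almost everywhere on $(\theta^2,1)$. Thus $\|g_K\|_{L^2}^2=\int g_K\dot\psi\to0$, and we take $\psi_K(t)=\int_0^t(\dot\psi-g_K)$. ∎

### 2.2. Inversion of the truncation error

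Let $K\ge2$, $r=K+1$ and $R_K=D^\alpha-S_K$. Given $v$, we look for a small solution of $R_Ky=v$.

For $y\in C^r[0,1]$, put $w=t^ry^{(r)}/r!$. Insert in (1) Taylor's formula for $y(s)$ about $t$. The polynomial part gives (2), and the remainder gives

$$
R_Ky(t)=\frac{c_K}{K!}\int_0^ty^{(r)}(\tau)\int_0^\tau\frac{(\tau-s)^K}{(t-s)^{1+\alpha}}\,ds\,d\tau,\qquad c_K=\frac{(-1)^K\alpha}{\Gamma(1-\alpha)}.
$$

Expanding $(t-s)^{-1-\alpha}$ in powers of $s/t$, we find

$$
t^{1+\alpha}R_Ky(t)=c_K\int_0^th(\tau/t)\,w(\tau)\,d\tau,\qquad h(\sigma)=\sum_{i=0}^\infty\frac{(1+\alpha)_i}{(K+2)_i}\sigma^i.
$$

The coefficients of $h$ are positive and of order $i^{\alpha-K-1}$. So $h\in C^1[0,1]$, $h'\ge0$ and $h(0)=1$. Differentiation yields

$$
(t^{1+\alpha}R_Ky)'=c_KHw,\qquad Hw(t)=h(1)w(t)-\int_0^1\sigma h'(\sigma)\,w(\sigma t)\,d\sigma.\tag{3}
$$

The integral operator in (3) has norm at most $h(1)-1$ on $C[0,1]$. By the Neumann series, $H$ is invertible and $\|H^{-1}\|\le1$. The same series shows that $H^{-1}$ maps each monomial to a multiple of itself, and preserves the property of vanishing on $[0,\varepsilon]$.

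We consider two kinds of data:

- (A) $v\in\mathcal V_{K,n}$, where $n>K$ and $K/n\to\theta\in(0,1]$;
- (B) $v\in C^1[0,1]$ and $v=0$ on $[0,\varepsilon]$, where $0<\varepsilon\le1/2$.

Set $w=c_K^{-1}H^{-1}(t^{1+\alpha}v)'$, so that

$$
\|w\|\le C\|(t^{1+\alpha}v)'\|.\tag{4}
$$

In case (A), $w$ is a combination of $t^r,\dots,t^n$. In case (B), it vanishes on $[0,\varepsilon]$. In both cases $t^{-r}w$ is continuous. Let $y$ be the solution of $y^{(r)}=r!\,t^{-r}w$ that is orthogonal to $\mathcal P_K$ in $L^2(0,1)$. Integrating (3) gives $R_Ky=v$. In case (A), $y\in\mathcal P_n$.

To estimate $y$, let $P_m$ be the Legendre polynomials on $[0,1]$, normalized by $P_m(0)=1$. We use the classical relations [13] $\|P_m\|=1$, $\int_0^1P_m^2=1/(2m+1)$ and, for $m\ge r$,

$$
\frac{d^r}{dt^r}\Big[t^r(1-t)^rP_m^{(r)}\Big]=(-1)^r\frac{(m+r)!}{(m-r)!}P_m,\qquad\|P_m^{(r)}\|=\frac{(m+r)!}{r!\,(m-r)!}.
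$$

Integrating by parts $r$ times,

$$
a_m:=\int_0^1yP_m\,dt=\frac{(m-r)!}{(m+r)!}\int_0^1t^r(1-t)^rP_m^{(r)}y^{(r)}\,dt.\tag{5}
$$

The factorials cancel against $\|P_m^{(r)}\|$, and we obtain

$$
|a_m|\le\int_0^1(1-t)^r|w(t)|\,dt\qquad\text{for all }m\ge r.\tag{6}
$$

Since $y=\sum_{m\ge r}(2m+1)a_mP_m$, Markov's inequality gives, for each fixed $j$,

$$
\|y\|_{C^j}\le C\sum_{m\ge r}m^{2j+1}|a_m|.\tag{7}
$$

In case (A), the sum stops at $n=O(K)$. Split the integral in (6) at $\theta^2/2$. On the left piece, $|w|\le e^{-cK}\|w\|$ by Theorem 1.1. On the right piece, $(1-t)^r\le e^{-cK}$. Also $\|w\|\le Cn^2\|v\|$, by (4) and Markov's inequality. Hence $\|y\|_{C^j}\le e^{-cK}\|v\|$ for large $K$, with a smaller $c$.

In case (B), (6) gives $|a_m|\le(1-\varepsilon)^r\|w\|$. We use this for $m<m_0=\lceil4r/\sqrt\varepsilon\,\rceil$. For $m\ge m_0$ we apply the Cauchy–Schwarz inequality in (5). The weighted norm of $P_m^{(r)}$ is given by (5) itself with $y=P_m$, and so

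$$
|a_m|^2\le\frac{(m-r)!}{(m+r)!}\,(r!)^2\int_\varepsilon^1t^{-r}w^2\,dt
\le\Big(\frac{r}{\sqrt\varepsilon\,(m-r)}\Big)^{2r}\|w\|^2
\le\Big(\frac{m_0}{2m}\Big)^{2r}\|w\|^2.
$$

If $r\ge2j+3$, the sum in (7) is therefore at most $Cm_0^{2j+2}\big[(1-\varepsilon)^r+2^{-r}\big]\|w\|$.

Finally, subtract from $y$ the affine function that agrees with it at $0$ and $1$, and call the result $G_Kv$. This leaves $R_Ky$ unchanged. We have proved the following.

**Theorem 2.1.** *For $v$ as in (A) or (B), the function $G_Kv\in C^{K+1}[0,1]$ depends linearly on $v$, vanishes at $0$ and $1$, and satisfies $R_KG_Kv=v$. Fix an integer $j\ge0$.*

- *In case (A), $G_Kv\in\mathcal P_n$, and $\|G_Kv\|_{C^j}\le e^{-cK}\|v\|$ for large $K$, uniformly in $v$.*
- *In case (B), for $K\ge2j+2$ and with $C=C(\alpha,j)$,*
$$
\|G_Kv\|_{C^j}\le C\,(K^2/\varepsilon)^{j+1}(1-\varepsilon)^K\,\|(t^{1+\alpha}v)'\|.\tag{8}
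$$

**Remark 1.** The moment expansion has no such defect. Its error at order $K$ is at most $CK^{\alpha-1}\|\ddot y\|$ [9, §2.3], so a perturbation that is small in $C^2$ cannot produce an error of order one.

## 3. The limit problem

Let $L$, $f$ and $\phi$ be continuous for $t\ge0$ and real $x,u$, with $L$ and $\phi$ bounded below. Let $M\in\mathbb R$ and $N\ne0$. The problem of [10] is

$$
\text{minimize}\quad J(x,u,T)=\int_0^TL(t,x(t),u(t))\,dt+\phi(T,x(T))
$$

subject to

$$
\mathcal Dx:=M\dot x+ND^\alpha x=f(t,x,u),\qquad x(0)=x_0.\tag{9}
$$

The truncated problem has the same cost, and the constraint

$$
\mathcal D_Kx:=M\dot x+NS_Kx=f(t,x,u),\qquad x(0)=x_0.\tag{10}
$$

Controls are taken continuous. Let $V_{K,n}(T)$ be the infimum of $J(\cdot,\cdot,T)$ under (10) with $x\in\mathcal P_n$. With no dynamics at all, the value would be

$$
J_0(T)=\int_0^TL_*(t)\,dt+\inf_x\phi(T,x),\qquad L_*(t)=\inf_{x,u}L(t,x,u).
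$$

We use the following hypotheses.

**(H1)** For every $(t,x)$, the map $u\mapsto f(t,x,u)$ is a bijection of $\mathbb R$.

Under (H1) each trajectory determines its control, and $\ell(t,x,f(t,x,u))=L(t,x,u)$ defines a continuous function $\ell(t,x,v)$.

**(H2)** On each bounded time interval there are $c,C,\kappa>0$ such that, whenever $|v-v'|\le1$,

$$
\ell(t,x,v)\ge c(|x|+|v|)-C,\qquad|\ell(t,x,v)-\ell(t,x,v')|\le C(1+|x|+|v|)^\kappa|v-v'|.
$$

**(H3)** $J_0$ is continuous on $[0,\infty)$, and $J_0(T)\to\infty$ as $T\to\infty$.

The extra running cost of obeying the exact dynamics (9) on $[0,b]$ is

$$
\Lambda(b)=\inf\Big\{\int_0^b\big[\ell(t,x,\mathcal Dx)-L_*(t)\big]dt\;:\;x\in C^1[0,b],\ x(0)=x_0\Big\}.
$$

This function is nonnegative and nondecreasing. The constant trajectory shows that $\Lambda(b)\to0$ as $b\to0$. We write $\Lambda(b-)$ for its left limit, with $\Lambda(0-)=\Lambda(0)=0$, and put

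$$
J_\theta(T)=J_0(T)+\Lambda(\theta^2T).
$$

Thus $J_\theta(T)$ is the value of the problem in which (9) is imposed on $[0,\theta^2T]$, while the later states and controls, and the terminal state, are chosen freely.

**Theorem 3.1.** *Assume (H1). Let $n=n(K)>K$ and $K/n\to\theta\in[0,1]$ as $K\to\infty$.*

1. *For every $T>0$, $\limsup V_{K,n}(T)\le J_\theta(T)$.*
2. *Under (H2), $\liminf V_{K,n}(T)\ge J_0(T)+\Lambda(\theta^2T-)$. In particular, $V_{K,n}(T)\to J_\theta(T)$ for all $T$ outside a countable set.*
3. *Under (H2) and (H3),*
$$
\lim_{K\to\infty}\ \inf_{T>0}V_{K,n}(T)=\inf_{T>0}J_\theta(T).
$$
*Every cluster point $T$ of asymptotically optimal terminal times satisfies $J_0(T)+\Lambda(\theta^2T-)=\inf J_\theta$.*

We need an elementary selection argument. Let $F(t,\zeta)$ be continuous and bounded below on $[a,b]\times Z$, with $Z\subset\mathbb R^2$ convex. For a dense sequence $(\zeta_i)$, the functions $\min_{i\le I}F(t,\zeta_i)$ decrease to $\inf_\zeta F(t,\zeta)$. Each of them is uniformly approximated by $F(t,\zeta(t))$ with $\zeta(\cdot)$ a step function. Hence $\int F(t,\zeta(t))\,dt$ can be made arbitrarily close to $\int\inf_\zeta F\,dt$. Bounded changes on short intervals make $\zeta(\cdot)$ smooth, with prescribed end data, at arbitrarily small cost.

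*Proof of Theorem 3.1.* **Part 1.** The substitution $t=T\tau$ preserves the form of (9) and (10), replacing $(M,N)$ by $(M/T,N/T^\alpha)$. So let $T=1$. Suppose first that $\theta>0$, and fix $\eta>0$.

Take an almost optimal trajectory for $\Lambda(\theta^2)$, and continue it by applying the selection argument to $\ell$ on $[\theta^2,1]$. This gives $X\in C^1[0,1]$ and $v\in C[0,1]$ with $X(0)=x_0$, $v=\mathcal DX$ on $[0,\theta^2]$, and

$$
\int_0^1\ell(t,X,v)\,dt<\int_0^1L_*\,dt+\Lambda(\theta^2)+\eta.
$$

Put $\psi=v-\mathcal DX$. The inequality persists for the pair $(p,\mathcal Dp+\psi)$, where $p$ is a polynomial close to $X$ in $C^1$, with $p(0)=x_0$. Theorem 1.1 provides $\psi_K\in\mathcal V_{K,n}$ converging uniformly to $\psi$.

Choose $\xi$ with $\phi(1,\xi)<\inf_x\phi(1,x)+\eta$, and let $d=\xi-p(1)$. We have $S_Kt^{K+1}=s_Kt^{K+1-\alpha}$, where

$$
s_K=\frac{\Gamma(K+2)}{\Gamma(K+2-\alpha)}-\frac{c_K}{K+1-\alpha}=O(K^\alpha).
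$$

Define

$$
g_K=d\,[M(K+1)+Ns_K]\,t^{K+1-\alpha}-\psi_K,\qquad y_K=G_K(g_K/N),\qquad x_K=p+d\,t^{K+1}+y_K.
$$

Since $g_K\in\mathcal V_{K,n}$ and $\|g_K\|=O(K)$, Theorem 2.1 gives $\|y_K\|_{C^1}\to0$. For $K\ge\deg p$ we have $x_K\in\mathcal P_n$, $x_K(0)=x_0$ and $x_K(1)=\xi$. Using $\mathcal D_Kp=\mathcal Dp$ and $\mathcal D_Ky_K=\mathcal Dy_K-g_K$,

$$
\mathcal D_Kx_K=\mathcal Dp+\psi_K+dM(K+1)\,t^K(1-t^{1-\alpha})+\mathcal Dy_K.
$$

Here $0\le(K+1)t^K(1-t^{1-\alpha})\le(K+1)t^K(1-t)\le1$. So $(x_K,\mathcal D_Kx_K)$ converges boundedly to $(p,\mathcal Dp+\psi)$ on $[0,1)$. Dominated convergence gives $\limsup V_{K,n}(1)\le J_\theta(1)+2\eta$.

If $\theta=0$, then for each $\theta'\in(0,1)$ we eventually have $V_{K,n}\le V_{K,\lfloor K/\theta'\rfloor}$. Apply the case just proved and let $\theta'\to0$.

**Part 2.** For $\theta=0$ it suffices to note that $V_{K,n}\ge J_0$. Let $\theta>0$. In view of part 3, we allow horizons $T_K\to T>0$. Let $x_K\in\mathcal P_n$ be admissible on $[0,T_K]$, with bounded costs, and put $v_K=\mathcal D_Kx_K$.

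By (H2), $x_K$ and $v_K$ are bounded in $L^1$. The polynomial inequalities of Section 2 give $\|x_K\|\le Cn^2$ and $\|\mathcal Dx_K\|\le Cn^4$. The function

$$
q_K=t^\alpha(\mathcal Dx_K-v_K)=Nt^\alpha R_Kx_K
$$

is a combination of $t^{K+1},\dots,t^n$, with $L^1$ norm at most $Cn^4$. Hence $\|q_K/t\|\le\|\dot q_K\|\le Cn^8$.

Fix $0<b<\theta^2T$. Theorem 1.1, rescaled and applied to $q_K/t$, gives

$$
|\mathcal Dx_K-v_K|\le Cn^8e^{-cK}\quad\text{on }[0,b].
$$

As $n=O(K)$, (H2) implies that $\ell(t,x_K,v_K)-\ell(t,x_K,\mathcal Dx_K)\to0$ uniformly on $[0,b]$. On $[b,T_K]$ we use $\ell\ge L_*$. Therefore

$$
J(x_K,u_K,T_K)\ge J_0(T_K)+\Lambda(b)-o(1).\tag{11}
$$

Take $T_K=T$ and let $b\uparrow\theta^2T$. The last assertion of part 2 holds because a monotone function has at most countably many jumps.

**Part 3.** Part 1 gives $\limsup\inf_TV_{K,n}\le\inf J_\theta$. Take triplets $(x_K,u_K,T_K)$ whose costs exceed $\inf_TV_{K,n}$ by $o(1)$. Since these costs are at least $J_0(T_K)$, the times $T_K$ are bounded by (H3).

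Along any subsequence with $T_K\to T$, the lower limit of the costs is at least $J_0(T)+\Lambda(\theta^2T-)$. This follows from (11) if $\theta T>0$, and from $V_{K,n}\ge J_0$ otherwise. By continuity of $J_0$, this bound is the limit of $J_\theta(T')$ as $T'\uparrow T$, or as $T'\downarrow0$ when $T=0$. It is therefore at least $\inf J_\theta$, and both claims follow. ∎

The trajectories built in part 1 reach $\xi$ exactly, so the same proof covers terminal constraints.

**Corollary 1.** *If the condition $x(T)=\gamma(T)$ is added, for a continuous curve $\gamma$, then Theorem 3.1 holds with $\inf_x\phi(T,x)$ replaced by $\phi(T,\gamma(T))$ in the definition of $J_0$.*

**Remark 2.** If $n\le K$, then $\mathcal D_K=\mathcal D$ on $\mathcal P_n$. Under (H1), and as $n\to\infty$, density of polynomials shows that $V_{K,n}(T)$ tends to the true value over $C^1$ trajectories. One further degree of freedom, $n=K+1$, already detaches the terminal state from the dynamics. With $n=2K$, the dynamics survive only on the first quarter of the horizon.

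## 4. A generalization

We now drop (H1)–(H3) and the bound on the degree. Controls take values in an interval $U$, possibly bounded, and the infimum defining $L_*$ is taken over $u\in U$. Let $V_K(T)$ be the infimum of $J(\cdot,\cdot,T)$ under (10) with $x\in C^K[0,T]$. We assume:

**(H0)** $f$ is of class $C^1$, and $\frac{\partial f}{\partial u}(0,x_0,u_0)\ne0$ for some interior point $u_0$ of $U$. If $M=0$, then also $f(0,x_0,u_0)=0$.

When $M=0$, the initial value of every admissible control satisfies the last equation, because $S_Kx(0)=0$.

Let $p$ be a polynomial and $\bar u$ a $C^1$ control, related only by

$$
p(0)=x_0,\qquad\bar u(0)=u_0,\qquad M\dot p(0)=f(0,x_0,u_0).\tag{12}
$$

We construct an exact solution of (10) close to $(p,\bar u)$. Again let $T=1$. Fix a small $\varepsilon>0$ and a smooth $\chi$ with values in $[0,1]$, such that $\chi=0$ on $[0,\varepsilon]$, $\chi=1$ on $[2\varepsilon,1]$ and $|\dot\chi|\le2/\varepsilon$. Define the residual

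$$
\mathcal E[y]=\mathcal D(p+y)-f(t,p+y,\bar u).
$$

The formula

$$
D^\alpha y(t)=\frac{t^{1-\alpha}}{\Gamma(1-\alpha)}\int_0^1(1-\sigma)^{-\alpha}\dot y(\sigma t)\,d\sigma
$$

shows that $y\mapsto\chi\,\mathcal E[y]$ is continuous and bounded from the closed unit ball of $C^2[0,1]$ into $C^1[0,1]$. By (8) with $j=3$, for large $K$ the continuous map

$$
y\mapsto G_K\big(\chi\,\mathcal E[y]/N\big)
$$

sends this ball into a compact subset of itself. Schauder's theorem gives a fixed point $y_K\in C^{K+1}$. By (8) again, $y_K\to0$ in $C^j$ for every fixed $j$.

For $K\ge\deg p$, the function $x=p+y_K$ satisfies

$$
\mathcal D_Kx=\mathcal Dx-\chi\,\mathcal E[y_K]=f(t,x,\bar u)+(1-\chi)\,\mathcal E[y_K].
$$

The last term is supported in $[0,2\varepsilon]$. By (12), $\mathcal E[0]$ vanishes at $t=0$. So this term is uniformly as small as we wish, if $\varepsilon$ is first taken small and $K$ then large.

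By (H0), the equation $f(t,x,u)=v$ has a continuous local inverse $u=\Upsilon(t,x,v)$ near $(t,x,u)=(0,x_0,u_0)$. Put $u=\Upsilon(t,x,\mathcal D_Kx)$ on $[0,2\varepsilon]$, and $u=\bar u$ afterwards. This control is continuous, takes values in $U$, and is close to $\bar u$. We arrive at the following result.

**Theorem 4.1.** *Assume (H0), and let the polynomial $p$ and the $C^1$ control $\bar u$ satisfy (12). Fix $T>0$, $\eta>0$ and an integer $j\ge0$. For all large $K$, system (10) has a solution $(x,u)$ on $[0,T]$, with $x\in C^{K+1}$ and $u$ continuous with values in $U$, such that*

$$
x(T)=p(T),\qquad\|x-p\|_{C^j}+\|u-\bar u\|<\eta.
$$

**Corollary 2.** *Assume (H0).*

1. *For every $T>0$, $V_K(T)\to J_0(T)$.*
2. *For free terminal time, $\inf_TV_K(T)\to\inf_TJ_0(T)$.*
3. *For every $\xi\in\mathbb R$, the infimum of the times in which (10) can be steered to $\xi$ tends to zero, even if $U$ is bounded.*

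*Proof.* Given $T$ and $\xi$, the selection argument and polynomial approximation provide $(p,\bar u)$ satisfying (12), with $p(T)=\xi$ and $\int_0^TL(t,p,\bar u)\,dt$ arbitrarily close to $\int_0^TL_*\,dt$. All three claims follow from Theorem 4.1 and the inequality $V_K\ge J_0$. ∎

## 5. Examples

The fixed time test problem of [10] has a nonnegative cost and optimal value zero. For such a problem the true value already equals $J_0$, so the loss of the constraint cannot be seen in the value. In the following problems it can.

### 5.1. Fixed final time

**Example 1.** Minimize $\int_0^1\big(|x-1|+|u|\big)\,dt$ subject to $\dot x+D^\alpha x=u$ and $x(0)=0$.

The state is the convolution of $u$ with the Mittag-Leffler function $E_{1-\alpha}(-t^{1-\alpha})$, which takes values in $(0,1]$ (see [8]). Hence $\int_0^b|x|\le\int_0^b|u|$ for $b\le1$, and the cost on $[0,b]$ is at least $b$. Equality holds for $x=u=0$, so $\Lambda(b)=b$ on $[0,1]$.

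The true value is $1$. It is attained by a constant trajectory, on which every truncation is exact. Nevertheless, (H1) and (H2) hold, and for $n>K$ with $K/n\to\theta$, Theorem 3.1 gives

$$
V_{K,n}(1)\longrightarrow\theta^2.
$$

**Example 2.** Minimize $\int_0^1\big((x-1)^2+u^2\big)\,dt$ subject to $D^\alpha x=u$ and $x(0)=0$.

The true value is positive, because $\|x\|_{L^2}\le\|u\|_{L^2}/\Gamma(1+\alpha)$. By Corollary 2, $V_K(1)\to0$. We determine the rate.

**Theorem 5.1.** *In Example 2 there are $c,C>0$, depending only on $\alpha$, such that for large $K$*

$$
c\,\frac{\log K}K\le V_K(1)\le C\,\frac{\log K}K.
$$

*Proof.* **Upper bound.** Let $\varepsilon=10(\log K)/K$ and $m=\lceil2e^2K\varepsilon\rceil$, and put

$$
p(t)=K\binom{K-1}m\int_0^t\tau^m(1-\tau)^{K-1-m}\,d\tau\in\mathcal P_K.
$$

This is a beta distribution function, so $0\le p\le1$, $0\le\dot p\le K$ and $\int_0^1(1-p)=(m+1)/(K+1)$. On $[0,2\varepsilon]$ we have $\dot p\le K(2eK\varepsilon/m)^m\le Ke^{-m}\le1$.

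Take $\chi$ as in Section 4, $v=\chi D^\alpha p$ and $y=G_Kv$. The polynomial $t^{1+\alpha}D^\alpha p$ has degree $K+1$ and norm $O(K)$, so $\|(t^{1+\alpha}v)'\|\le CK^3$. By (8),

$$
\|y\|_{C^1}\le CK^6K^{-10}K^3=C/K.
$$

The trajectory $x=p+y$ has control $u=S_Kx=(1-\chi)D^\alpha p+D^\alpha y$. The first term is bounded and supported in $[0,2\varepsilon]$. So the cost is $O((\log K)/K)$.

**Lower bound.** Let $\vartheta=t\,d/dt$. If $x(0)=0$, then $t^\alpha S_Kx=Q(\vartheta)x$, where

$$
Q(s)=\frac1{\Gamma(1-\alpha)}\sum_{k=0}^K\frac{\alpha}{\alpha-k}(-1)^k\binom sk.
$$

Let $F$ be a real polynomial of degree $K$, with all zeros in $\operatorname{Re}s<-\frac12$, such that $|F|^2=1+|Q|^2$ on the line $s=-\frac12+i\beta$. By partial fractions, there are real $g_1,g_2\in L^2(0,1)$ with

$$
\int_0^1g_1t^s\,dt=\frac1{(s+1)F(s)},\qquad\int_0^1g_2t^s\,dt=\frac{Q(s)}{(s+1)F(s)}.
$$

Plancherel's theorem for the Mellin transform gives $\|g_1\|_{L^2}^2+\|g_2\|_{L^2}^2=1$.

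Let $(x,u)$ be admissible. Extend $z=x-1$ to a $C^K$ function with compact support in $[0,\infty)$, and extend $g_1,g_2$ by zero. The transform $\int_0^\infty z(t)t^{-s-1}dt$ turns $\vartheta$ into multiplication by $s$. Parseval's identity on the same line therefore gives $\int_0^1g_1\,Q(\vartheta)z=\int_0^1g_2z$. Since $Q(\vartheta)z=t^\alpha u-Q(0)$,

$$
\frac{Q(0)^2}{F(0)^2}=\Big(\int_0^1(g_1t^\alpha u-g_2z)\,dt\Big)^2\le\int_0^1(u^2+z^2)\,dt.\tag{13}
$$

As $Q(0)=1/\Gamma(1-\alpha)$, it remains to bound $F(0)$. Poisson's formula reads

$$
\log F(0)^2=\frac1\pi\int_0^\infty\frac{\log\big(1+|Q(-\frac12+i\beta)|^2\big)}{\beta^2+1/4}\,d\beta.
$$

Put $\Pi_k(\beta)=\prod_{j=0}^{k-1}\big(1+\beta^2/(j+\frac12)^2\big)$, which increases with $k$ to $\cosh\pi\beta$. On the line,

$$
\Big|\binom sk\Big|=\frac{(1/2)_k}{k!}\,\Pi_k^{1/2}.
$$

So the $k$th term of $Q$ has modulus at most $C(k+1)^{-3/2}\Pi_k^{1/2}$. By Gauss's summation theorem, the untruncated series has sum $\Gamma(1+s)/\Gamma(1+s-\alpha)=O(1+|\beta|)$. Estimating $Q$ directly, and also through the tail of this series, we get for $\beta\ge0$

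$$
1+|Q|^2\le C\,\Pi_K(\beta),\qquad|Q|\le C(1+\beta)+C\Big(\frac{\cosh\pi\beta}K\Big)^{1/2}.
$$

Let $Y=\pi^{-1}\log K$, and split Poisson's integral into three parts.

- On $[0,Y]$, the second estimate shows that the contribution is bounded.
- On $[Y,K]$, the first estimate and $\log\Pi_K\le\pi\beta$ give at most $\log(K/Y)+C$.
- On $[K,\infty)$, the contribution is bounded, because
$$
\int_K^\infty\frac{\log\Pi_K}{\beta^2}\,d\beta\le\frac1K\sum_{j=0}^{K-1}\Big[2+\log\frac{2K^2}{(j+\frac12)^2}\Big]\le C.
$$

Thus $F(0)^2\le CK/\log K$, and (13) completes the proof. ∎

### 5.2. Free final time

**Example 3.** Find $(x,u,T)$ minimizing

$$
\int_0^T\big(|x-1|+|u|\big)\,dt+(T-1)^2
$$

subject to $\dot x+D^\alpha x=u$ and $x(0)=0$.

Hypotheses (H1)–(H3) hold. By Example 1, $J_\theta(T)=(T-1)^2+\theta^2T$ for $T\le1$, and $J_\theta$ is strictly increasing for $T\ge1$. The true value at horizon $T$ is $J_1(T)$. So the true optimum is $x=u=0$ and $T=1/2$, with value $3/4$.

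For $n>K$ with $K/n\to\theta$, Theorem 3.1 shows that the truncated values and the asymptotically optimal terminal times satisfy

$$
\inf_TV_{K,n}(T)\to\theta^2-\frac{\theta^4}4,\qquad T_K\to1-\frac{\theta^2}2.
$$

Both limits are wrong whenever $\theta<1$. With $n=2K$, for instance, they are $15/64$ and $7/8$.

## References

[1] J. Agler and J. E. McCarthy, *Asymptotic Müntz–Szász theorems*, arXiv:2206.12487.

[2] T. M. Atanacković, S. Konjik and S. Pilipović, *Variational problems with fractional derivatives: Euler–Lagrange equations*, J. Phys. A 41 (2008), 095201.

[3] T. M. Atanacković, S. Konjik, S. Pilipović and S. Simić, *Variational problems with fractional derivatives: invariance conditions and Nöther's theorem*, Nonlinear Anal. 71 (2009), 1504–1517.

[4] T. M. Atanacković and B. Stanković, *On a numerical scheme for solving differential equations of fractional order*, Mech. Res. Comm. 35 (2008), 429–438.

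[5] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[6] M. von Golitschek, *Approximation by incomplete polynomials*, J. Approx. Theory 28 (1980), 155–160.

[7] G. G. Lorentz, *Approximation by incomplete polynomials (problems and results)*, in Padé and Rational Approximation, Academic Press, 1977, 289–302.

[8] H. Pollard, *The completely monotonic character of the Mittag-Leffler function $E_a(-x)$*, Bull. Amer. Math. Soc. 54 (1948), 1115–1116.

[9] S. Pooseh, R. Almeida and D. F. M. Torres, *Numerical approximations of fractional derivatives with applications*, Asian J. Control 15 (2013), 698–712.

[10] S. Pooseh, R. Almeida and D. F. M. Torres, *Fractional order optimal control problems with free terminal time*, J. Ind. Manag. Optim. 10 (2014), 363–381; arXiv:1302.1717.

[11] E. B. Saff and R. S. Varga, *Uniform approximation by incomplete polynomials*, Internat. J. Math. Math. Sci. 1 (1978), 407–420.

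[12] S. G. Samko, A. A. Kilbas and O. I. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
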